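\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Te}{\widetilde{\Theta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Robust Fixed-Time Identification\\ under a Uniform Excitation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of fixed-time input-to-state stability for the parameter update law of Paul, Nath, Kar, Efimov and Ushirobira. It assumes that the filtered regressor is bounded and that the extended regressor matrix is uniformly positive definite after some time. The proof compares the disturbances with the largest entry of one residual and then evaluates one scalar integral. It yields a smaller settling-time bound than the original one, and a final error bound linear in the disturbance amplitude. The original theorem assumes only interval excitation, which is asserted there to imply the positive definiteness bound. A scalar example shows that this implication, and the theorem as printed, are false. We also prove that the bound is necessary for fixed-time convergence uniformly in the initial time. Interval excitation does suffice if two of the filters are held constant after the excitation interval.
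\end{abstract}

\section{Introduction}

An indirect model reference adaptive controller computes its gain from an online estimate of the plant, so it matters how quickly that estimate becomes accurate. Linear gradient estimators converge exponentially under persistent excitation (PE), and they need PE for uniform convergence \cite{morgan}. Methods that retain past data \cite{chowdhary,roy,pan} require only interval excitation (IE). Fixed-time (FxT) convergence \cite{polyakov} is a further demand: the error must vanish within a time that does not depend on its initial size.

The usual way to meet this demand is to feed back two signed powers of a residual. Rueda-Escobedo and Moreno \cite{rueda15} analyzed such laws with a quadratic Lyapunov function and obtained FxT convergence for a single parameter under PE. R\'ios et al.\ \cite{rios} treated injective regressors and bounded noise, using homogeneity of time-varying systems and stability on finite intervals. A Gramian-based observer that reaches a bounded region in fixed time is given in \cite{rueda20}. Wang et al.\ \cite{wang} introduced a short-time form of input-to-state stability (ISS) for estimators excited only on an initial interval.

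Paul et al.\ \cite{paul} apply the two powers both to a filtered regression and to its Kreisselmeier extension, whose matrix we denote by $M$. Their main result, \cite[Theorem~1]{paul}, states uniform FxT-ISS of the estimation error under IE. Its settling time is expressed through a constant $\mu>0$ that bounds $\lambda_{\min}(M(t))$ from below for all large $t$ \cite[Property~2]{paul}. The proof is deferred to an appendix that the arXiv version does not contain, so we cannot compare the arguments line by line. The constants in the statement point to weighted Young inequalities for each power, followed by the two-power Lyapunov lemma of \cite{polyakov}.

In this article, we give a direct proof that uses neither of these tools, nor homogeneity. One correction to the statement is unavoidable. IE does not imply the lower bound on $M$, and \emph{under IE alone the theorem is false}. We therefore take that bound as the hypothesis. The contributions are the following, all for a bounded filtered regressor as in \cite{paul}:
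\begin{itemize}
\item Under the lower bound on $M$, both conclusions of \cite[Theorem~1]{paul} are proved, with a smaller settling-time bound (Theorem~\ref{thm:main}). The simplification is to treat the two powers as one odd increasing function. A single comparison then absorbs both disturbance terms.
\item FxT convergence that is uniform in the initial time forces such a bound on $M$ (Proposition~\ref{prop:nec}). Theorem~\ref{thm:main} thus applies whenever the uniform FxT-ISS claimed in \cite{paul} holds.
\item Under IE alone, uniform FxT-ISS is recovered by holding the extension filters constant (Corollary~\ref{cor}). With the original filters it can fail, whatever the gains (Proposition~\ref{prop:ex}).
\end{itemize}
The frame of the proof is standard: the quadratic Lyapunov function of \cite{rueda15}, decrease outside a ball whose radius depends on the input \cite{sontag}, and a settling time obtained by separating variables \cite{bhat,polyakov}. The tracking result \cite[Theorem~2]{paul} is a separate statement and is not treated here.

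Section~\ref{sec:prelim} collects the elementary inequalities and recalls the estimator. Section~\ref{sec:main} states the theorem, which is proved in Appendix~\ref{app:main}. Sections~\ref{sec:exc} and~\ref{sec:ex} justify its hypothesis and are not used in its proof. Section~\ref{sec:concl} concludes.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the sum and maximum norms of a vector. Inequalities between symmetric matrices are in the semidefinite order. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. The plant dimension $n\ge1$ and the exponent $\alpha\in(0,1)$ are fixed. We set
\[
f(s)=\bigl(|s|^{1-\alpha}+|s|^{1+\alpha}\bigr)\operatorname{sgn}(s),\qquad
E(v)=v^\top f(v)=\sum_i\bigl(|v_i|^{2-\alpha}+|v_i|^{2+\alpha}\bigr),
\]
where $f$ acts on vectors entrywise.

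\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Preliminaries}

The first lemma uses only that $f$ is odd and increasing.

\begin{lemma}\label{lem:mono}
For vectors $y$ and $a$ of the same dimension,
\[
-y^\top f(y-a)\le E(a),\qquad |y^\top f(a)|\le\|y\|_1\,f(\|a\|_\infty).
\]
\end{lemma}

\begin{proof}
The term $-y_if(y_i-a_i)$ is positive only if $y_i$ lies between $0$ and $a_i$. Then $|y_i|$ and $|y_i-a_i|$ are at most $|a_i|$, so the term is at most $a_if(a_i)$. The second inequality follows from $|f(a_i)|\le f(\|a\|_\infty)$.
\end{proof}

\begin{lemma}\label{lem:omega}
Let $\omega(s)=\max\{s^{1-\alpha},\,2s,\,n^{-\alpha}s^{1+\alpha}\}$ for $s\ge0$. Then
\[
E(v)\ge\|v\|\,\omega(\|v\|)\quad\text{for all }v\in\R^{n^2},\qquad
\int_0^\infty\frac{ds}{\omega(s)}\le\frac2\alpha+\frac{\ln n}2 .
\]
\end{lemma}

\begin{proof}
Since $|v_i|\le\|v\|$, we have $\sum_i|v_i|^{2-\alpha}\ge\|v\|^{2-\alpha}$. Next, $|v_i|^{2-\alpha}+|v_i|^{2+\alpha}\ge2v_i^2$. Finally, convexity of $s\mapsto s^{1+\alpha/2}$ gives $\sum_i|v_i|^{2+\alpha}\ge n^{-\alpha}\|v\|^{2+\alpha}$. For the integral, use the three entries of the maximum on $(0,1)$, $(1,n)$ and $(n,\infty)$, respectively. They contribute $1/\alpha$, $\frac12\ln n$ and $1/\alpha$.
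\end{proof}

\subsection{Problem Formulation}

The plant in \cite{paul} is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+d=\Phi\Theta+Bu+d,\qquad \Phi=I_n\otimes x^\top,\quad \Theta=\operatorname{vec}(A^\top)\in\R^{n^2},
\end{equation}
with $x(t)\in\R^n$ defined for all $t\ge0$, $A$ unknown, $B$ known, and $\|d(t)\|\le\overline d$ almost everywhere. The regressor $\Phi$ is IE if
\begin{equation}\label{eq:IE}
\int_0^T\Phi^\top\Phi\,dt\ge\gamma I\qquad\text{for some }T,\gamma>0 .
\end{equation}
For a gain $k>0$, four filters are started from zero at $t=0$:
\begin{align}
\dot N&=-kN+\Phi, & \dot G&=-kG+\dot x-Bu,\label{eq:NG}\\
\dot M&=-kM+N^\top N, & \dot H&=-kH+N^\top G.\label{eq:MH}
\end{align}
Integration by parts allows $G$ to be computed without $\dot x$. By linearity, $G=N\Theta+W$ and $H=M\Theta+W_1$, where
\[
W(t)=\int_0^te^{-k(t-\tau)}d(\tau)\,d\tau,\qquad
W_1(t)=\int_0^te^{-k(t-\tau)}N^\top(\tau)W(\tau)\,d\tau .
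\]
As in \cite{paul}, we assume throughout that $\|N(t)\|\le\overline N$. The update law, with gains $\kappa,\Gamma>0$, is
\begin{equation}\label{eq:law}
\dot{\widehat\Theta}=\kappa N^\top f(G-N\widehat\Theta)+\Gamma M^\top f(H-M\widehat\Theta),
\end{equation}
so the error $\Te=\widehat\Theta-\Theta$ obeys
\begin{equation}\label{eq:err}
\dot{\Te}=-\kappa N^\top f(N\Te-W)-\Gamma M^\top f(M\Te-W_1).
\end{equation}
(In \cite{paul}, $W$ and $W_1$ enter this equation with the opposite sign, which does not affect the results.) We regard $N$ and $M$ in \eqref{eq:err} as given functions of time. The size of the inputs is measured by
\begin{equation}\label{eq:w}
w:=\sup_{t\ge0}\Bigl(\|W_1(t)\|_1+\bigl(1+\tfrac\kappa\Gamma\bigr)\|W(t)\|_1\Bigr)
\le\Bigl(\frac{n\overline N}{k^2}+\bigl(1+\tfrac\kappa\Gamma\bigr)\frac{\sqrt n}{k}\Bigr)\overline d ,
\end{equation}
where the inequality follows from $\|W\|\le\overline d/k$ and $\|W_1\|\le\overline N\,\overline d/k^2$.

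\begin{definition}\label{def}
System \eqref{eq:err} is \emph{uniformly FxT-ISS} if there are functions $\beta$ and $\sigma$ such that every solution, from every initial time $t_0\ge0$, satisfies
\[
\|\Te(t)\|\le\beta\bigl(\|\Te(t_0)\|,t-t_0\bigr)+\sigma(w),\qquad t\ge t_0 .
\]
Here $\sigma,\beta(\cdot,0)\in\mathcal K$, and $\beta(r,\tau)$ is continuous, nondecreasing in $r$, nonincreasing in $\tau$, and zero once $\tau$ exceeds a constant independent of $r$.
\end{definition}

Theorem~1 of \cite{paul} asserts that \eqref{eq:IE} makes \eqref{eq:err} uniformly FxT-ISS, and that for $d\equiv0$ the convergence time is at most
\begin{equation}\label{eq:Tmax}
\cT_{\max}=qT+\frac2\alpha\Bigl(\frac1{\kappa_1}+\frac1{\kappa_2}\Bigr),
\end{equation}
where
\[
\kappa_1=2^{\frac{2-\alpha}2}\mu^{2-\alpha}\,\Gamma\,\frac{1-\alpha}{2-\alpha},\qquad
\kappa_2=2^{\frac{2+\alpha}2}\mu^{2+\alpha}\,p\,\Gamma\,(n+1)^{-\frac{\alpha}{2(2+\alpha)}} .
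\]
The number $p\in(0,1)$ depends on two auxiliary parameters; its value will not matter. The integer $q\ge1$ and the constant $\mu=\gamma\sum_{j=1}^qe^{-jkT}$ come from \cite[Property~2]{paul}, which asserts that $M(t)\ge\mu I$ for all $t\ge qT$.

\section{Fixed-time Identification of Plant Parameters}\label{sec:main}

We make the lower bound on $M$ an explicit hypothesis, with arbitrary constants.

\begin{assumption}\label{ass}
There are $\mu>0$ and $t_1>0$ such that $M(t)\ge\mu I$ for all $t\ge t_1$.
\end{assumption}

Under this assumption, a large error makes some entry of the residual $M\Te-W_1$ large. Because $f$ is increasing, the dissipation due to that one entry outweighs both disturbance terms. Appendix~\ref{app:main} turns this observation into the following theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. For any $\eps\in(0,1)$, put
\[
\cT_*=\frac1{\Gamma\mu^2}\Bigl(\frac2\alpha+\frac{\ln n}2\Bigr),\qquad \rho=\frac{(n+1)\,w}{\eps\mu}.
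\]
Every solution of \eqref{eq:err} starting at a time $t_0\ge0$ extends to $[t_0,\infty)$ and satisfies
\begin{align}
\|\Te(t)\|&\le\|\Te(t_0)\|+\sqrt{2\Gamma t_1wf(w)}+\rho, && t\ge t_0,\label{eq:a}\\
\|\Te(t)\|&\le\rho, && t\ge\max\{t_0,t_1\}+(1-\eps)^{-3}\cT_* .\label{eq:b}
\end{align}
In particular, \eqref{eq:err} is uniformly FxT-ISS, and if $d\equiv0$, then $\Te(t)=0$ for $t\ge\max\{t_0,t_1\}+\cT_*$. When $t_1=qT$, we have $t_1+\cT_*<\cT_{\max}$ for the same $\mu$ and every $p\in(0,1)$.
\end{theorem}

The last inequality is strict. For small $\eps$, the time $\cT_{\max}$ therefore also suffices to reach the ball \eqref{eq:b} when disturbances are present. By \eqref{eq:w}, the radius of that ball is at most a constant multiple of $\overline d$. The proof does not use the filter equations: it applies to \eqref{eq:err} for any continuous $N,M,W,W_1$ satisfying Assumption~\ref{ass} and $w<\infty$.

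\section{Excitation Conditions}\label{sec:exc}

Assumption~\ref{ass} cannot be weakened. The next statement, proved in Appendix~\ref{app:nec}, is the counterpart for \eqref{eq:law} of the classical necessity of PE \cite{morgan}.

\begin{proposition}\label{prop:nec}
Let $N$ be bounded and let $M$ be given by \eqref{eq:MH}. Suppose there is $L>0$ such that, for $W=0$ and $W_1=0$, every solution of \eqref{eq:err} from every initial time $t_0\ge0$ vanishes at $t_0+L$. Then Assumption~\ref{ass} holds with $t_1=L$. Consequently, \eqref{eq:err} is uniformly FxT-ISS if and only if Assumption~\ref{ass} holds.
\end{proposition}

We now turn to sufficient conditions. Part (i) below is the PE estimate for Kreisselmeier's extension from \cite{aranovskiy}, and it produces exactly the constants used in \cite{paul}. Part (ii) uses the familiar device of retaining informative data \cite{chowdhary,roy,pan}. Part (iii) is a finite-horizon argument in the spirit of \cite{wang}.

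\begin{corollary}\label{cor}
Let $N$ be bounded.
\begin{enumerate}[label=(\roman*)]
\item If $\int_t^{t+T}N^\top N\,d\tau\ge\gamma I$ for some $T,\gamma>0$ and all $t\ge0$, then Theorem~\ref{thm:main} applies with $t_1=qT$ and $\mu=\gamma\sum_{j=1}^qe^{-jkT}$, for every integer $q\ge1$.
\item If \eqref{eq:IE} holds, then $\mu_0:=\lambda_{\min}(M(T))>0$. If, in addition, $M$ and $H$ are held at $M(T)$ and $H(T)$ for $t\ge T$, then Theorem~\ref{thm:main} applies with $t_1=T$ and $\mu=\mu_0$.
\item Suppose that \eqref{eq:IE} holds, the filters are unchanged, $d\equiv0$, and $\Gamma\mu_0^2>ek\,(4/\alpha+\ln n)$. Then every solution starting at $t_0\le T$ vanishes for $t\ge T+1/(2k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $0\le\tau\le t$, equation \eqref{eq:MH} gives
\begin{equation}\label{eq:voc}
M(t)=e^{-k(t-\tau)}M(\tau)+\int_\tau^te^{-k(t-r)}N^\top(r)N(r)\,dr,
\end{equation}
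and both terms are positive semidefinite.

(i) Take $\tau=t-qT$. The window $[t-jT,\,t-(j-1)T]$ contributes at least $\gamma e^{-jkT}I$.

(ii) If $\xi^\top M(T)\xi=0$, then $N\xi=0$ on $[0,T]$. Hence $\Phi\xi=\dot N\xi+kN\xi=0$ there, and \eqref{eq:IE} gives $\xi=0$. Holding $M$ and $H$ also holds $W_1=H-M\Theta$, so \eqref{eq:err} and \eqref{eq:w} remain valid.

(iii) By \eqref{eq:voc}, $M(t)\ge\mu I$ on $[T,\,T+1/(2k)]$ with $\mu=e^{-1/2}\mu_0$. The gain condition says that $\cT_*<1/(2k)$ for this $\mu$. The proof of Theorem~\ref{thm:main} uses the lower bound on $M$ only until the error reaches zero, so this happens within the interval. The error then stays at zero, by \eqref{eq:rough} with $w=0$.
\end{proof}

\section{A Counterexample under Interval Excitation}\label{sec:ex}

The filter for $M$ forgets old data, so $M$ decays when the excitation fades. To see the effect, take $n=1$, $A=0$, $B=1$, and
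\begin{equation}\label{eq:example}
x(0)=\eta>0,\qquad d\equiv\delta\ge0,\qquad u(t)=-\frac{\eta}{(1+t)^2}-\delta .
\end{equation}
Then $\Phi=x=\eta/(1+t)$. The plant is controllable, $u$ and $N$ are bounded, and \eqref{eq:IE} holds for every $T>0$ with $\gamma=\eta^2T/(1+T)$. However, $N(t)\to0$ and $M(t)\to0$, contrary to \cite[Property~2]{paul}. Both conclusions of \cite[Theorem~1]{paul} fail as well.

\begin{proposition}\label{prop:ex}
Fix any $k,\kappa,\Gamma>0$ and $\alpha\in(0,1)$, and apply the estimator \eqref{eq:NG}--\eqref{eq:law} to \eqref{eq:example}.
\begin{enumerate}[label=(\roman*)]
\item If $\delta=0$, $\Te(0)=1$ and $\eta$ is small enough, then $\Te(t)\ge\frac12$ for all $t\ge0$.
\item If $\delta>0$, then every solution of \eqref{eq:err} is unbounded.
\end{enumerate}
\end{proposition}

\begin{proof}
The signals $N$ and $M$ are nonnegative and bounded. Convolution with $e^{-kt}$ maps each $L^r(0,\infty)$, $r\ge1$, into itself, and it divides the integral of a nonnegative function by $k$. Hence $N\in L^r$ for all $r>1$, $\int_0^\infty N\,dt=\infty$, and $M\in L^r$ for all $r\ge1$.

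(i) Here $|\Te|$ is nonincreasing, so $|\dot{\Te}|\le\kappa E(N)+\Gamma E(M)$. The right side is integrable because $2-\alpha>1$. Since $N$ and $M$ are proportional to $\eta$ and $\eta^2$, its integral is below $\frac12$ for small $\eta$.

(ii) Suppose that $\Te$ is bounded. Then the second term of \eqref{eq:err} is integrable, since $M\in L^1$ and $W_1$ is bounded. The first term is $\kappa Nf(W-N\Te)$, and $f(W-N\Te)\to f(\delta/k)>0$. Its integral is therefore $+\infty$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a bounded filtered regressor, the update law of \cite{paul} is uniformly FxT-ISS exactly when its extended regressor matrix is uniformly positive definite after some time. Sufficiency follows from the monotonicity of the correction term and one scalar integral, with a settling-time bound below the one originally stated. Interval excitation alone does not give this property for the original filters, but it does once $M$ and $H$ are held at the end of the excitation interval.

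\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $V=\frac12\|\Te\|^2$ and $v=M\Te-W_1$. Along \eqref{eq:err},
\[
\dot V=-\kappa(N\Te)^\top f(N\Te-W)-\Gamma(M\Te)^\top f(v).
\]

\emph{Step 1: a bound valid at all times.} Applying Lemma~\ref{lem:mono} to both terms gives
\begin{equation}\label{eq:rough}
\dot V\le\kappa E(W)+\Gamma E(W_1)\le\Gamma wf(w).
\end{equation}
This excludes finite escape, and it gives $\|\Te(t)\|\le\|\Te(t_0)\|+\sqrt{2\Gamma t_1wf(w)}$ up to the time $t_2:=\max\{t_0,t_1\}$.

\emph{Step 2: decrease outside the ball.} Suppose that $t\ge t_2$ and $\|\Te\|>\rho$. Put $s=(1-\eps)\mu\|\Te\|$ and $\zeta=\|v\|_\infty$. Since $\|v\|\ge\mu\|\Te\|-w$ and $\eps\mu\|\Te\|>(n+1)w$, we have
\[
\|v\|\ge s,\qquad \zeta\ge\frac{\|v\|}n\ge\frac w\eps\ge\|W\|_\infty .
\]
Write $M\Te=v+W_1$ in $\dot V$. By Lemma~\ref{lem:mono},
\[
\dot V\le-\Gamma E(v)+\bigl(\kappa\|W\|_1+\Gamma\|W_1\|_1\bigr)f(\zeta)
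\le-\Gamma E(v)+\eps\Gamma\,\zeta f(\zeta)\le-(1-\eps)\Gamma E(v),
\]
where the last step holds because $\zeta f(\zeta)$ is one of the summands of $E(v)$. Lemma~\ref{lem:omega} gives $E(v)\ge s\,\omega(s)$, and $s\dot s=(1-\eps)^2\mu^2\dot V$. Hence
\begin{equation}\label{eq:sdot}
\dot s\le-(1-\eps)^3\,\Gamma\mu^2\,\omega(s).
\end{equation}

\emph{Step 3: integration.} After $t_2$, the norm $\|\Te\|$ decreases whenever it exceeds $\rho$. Together with Step~1 this proves \eqref{eq:a}, and it shows that the ball $\|\Te\|\le\rho$ cannot be left after $t_2$. By \eqref{eq:sdot} and Lemma~\ref{lem:omega}, the time spent outside the ball after $t_2$ is at most
\[
\frac1{(1-\eps)^3\,\Gamma\mu^2}\int_0^\infty\frac{ds}{\omega(s)}\le\frac{\cT_*}{(1-\eps)^3},
\]
which proves \eqref{eq:b}. Definition~\ref{def} now holds with $\sigma(w)=\sqrt{2\Gamma t_1wf(w)}+\rho$ and $\beta(r,\tau)=r\max\{0,\,2-\tau/\cT\}$, where $\cT=t_1+(1-\eps)^{-3}\cT_*$. If $d\equiv0$, then $\rho=0$ for every $\eps$, and letting $\eps\to0$ gives the stated settling time.

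\emph{Comparison with \eqref{eq:Tmax}.} Put $b=2+\alpha$ and $y=\frac\alpha4\ln n$, so that $\cT_*=2(1+y)/(\alpha\Gamma\mu^2)$. The inequality of arithmetic and geometric means, together with $p<1$ and $\frac{1-\alpha}{2-\alpha}\le\frac1b$, gives
\[
\cT_{\max}-qT\ge\frac4{\alpha\sqrt{\kappa_1\kappa_2}}>\frac{2\sqrt b\;e^{y/b}}{\alpha\Gamma\mu^2}\ge\frac{e^{1-1/b}}{\sqrt b}\,\cT_* .
\]
The last step is $e^r\ge er$ at $r=(1+y)/b$. The factor $e^{1-1/b}/\sqrt b$ decreases on $[2,3]$ to $e^{2/3}/\sqrt3>1$, so $\cT_{\max}-qT>\cT_*$. \qed

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Fix $t\ge L$, and let $\xi$ be a unit eigenvector of $M(t)$ for $\lambda=\lambda_{\min}(M(t))$. By \eqref{eq:voc} and $0\le M\le(\overline N^2/k)I$, for all $\tau\in[t-L,t]$ we have
\begin{equation}\label{eq:small}
\int_{t-L}^t\|N(r)\xi\|^2\,dr\le e^{kL}\lambda,\qquad
\|M(\tau)\xi\|^2\le\frac{\overline N^2}k\,\xi^\top M(\tau)\xi\le\frac{\overline N^2}k\,e^{kL}\lambda .
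\end{equation}
Take an undisturbed solution with $\Te(t-L)=\xi$, so that $\Te(t)=0$. Apply Lemma~\ref{lem:mono} with $y=N(\Te-\xi)$ and $a=-N\xi$, and again with $M$ in place of $N$. Since $N$ and $M$ are bounded,
\[
\frac d{d\tau}\,\frac12\|\Te-\xi\|^2\le\kappa E(N\xi)+\Gamma E(M\xi)\le C\bigl(\|N\xi\|+\|M\xi\|\bigr),
\]
with $C$ independent of $t$ and $\xi$. Integrate over $[t-L,t]$, and use \eqref{eq:small} and the Cauchy--Schwarz inequality. This gives $\frac12\le C'\sqrt\lambda$ with $C'>0$ independent of $t$. Assumption~\ref{ass} therefore holds with $t_1=L$ and $\mu=(2C')^{-2}$.

Uniform FxT-ISS with $w=0$ implies the hypothesis of the proposition, and Theorem~\ref{thm:main} gives the other direction of the equivalence. \qed

\end{document}
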